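# The Cost of Seat Transfers: Thresholds for Stable Matching in Large Markets with Siblings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study daycare matching under a stability concept that lets a child pass a seat to a sibling, and ask what this option costs when siblings name the same daycares. Our random markets have $n$ families, $\Theta(n)$ daycares of fixed quota, lists drawn almost uniformly from a fixed finite domain of patterns, and Mallows priorities with dispersion $\phi$. Let $w=\min\{n,\phi/(1-\phi)\}$, and let $\kappa+1$ be the least number of families in a tree-shaped market over the domain that has no stable matching. For finite $\kappa$, the probability that a stable matching exists tends to $1$ when $w\ll n^{1-1/\kappa}$ and to $0$ when $w\gg n^{1-1/\kappa}$.

If families have at most two children, or if quotas equal one, we prove that $\kappa$ can be read off individual preference lists. With at most two children, the threshold is $w\asymp1$ or $w\asymp\sqrt n$, or there is none below linear order. For a natural domain containing twins and for $1\le w=o(n)$, a stable matching exists with probability $e^{-\Theta(w)}$, while a matching that is stable without seat transfers exists with probability $1-O(w/n)$.

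## 1 Introduction

Joint preferences can leave a matching market without a stable outcome [Roth, 1984]. Large-market theory explains why this is seldom observed when couples are few [Kojima et al., 2013; Ashlagi et al., 2014]. Daycare markets need a different explanation, because a constant share of the children have siblings.

Sun, Yokoyama and Yokoo [2025] propose one: daycares rank children in nearly the same way. They prove that a stable matching exists with high probability under Mallows priorities with $\phi=O(\log n/n)$. Their stability concept is stronger than that of Ashlagi et al., called *ABH-stability*, because a blocking family may reassign its own seats among its children. Their simulations suggest that this strengthening costs little.

However, a seat can be transferred only at a daycare that two siblings both name. In their random market siblings draw daycares independently, so in expectation only a bounded number of families have such a daycare. Their field data look different. Siblings tend to name the same daycares, and every dataset contains twins, who compete for seats in the same age group.

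We therefore ask: *when siblings share daycares, how much disagreement among priorities can stability with seat transfers withstand?* We measure disagreement by $w=\min\{n,\phi/(1-\phi)\}$, which is the order of the distance a child moves away from the common ranking. Our contributions are as follows.

First, we locate the threshold for every finite domain of list patterns, in markets with fixed quotas and linearly many daycares (Theorem 3). If the smallest tree-shaped market without a stable matching has $\kappa+1$ families, the threshold is $w\asymp n^{1-1/\kappa}$. We bound the probability of existence from both sides, with exponents that match up to constants near the threshold and above it, as long as $w$ is at most a small multiple of $n$.

Second, we compute $\kappa$ when families have at most two children or quotas equal one (Theorem 1). It is the smallest *transfer index* of a list in the domain, a quantity defined by one family in isolation. A family with $K\ge2$ children has index $1,\dots,K$ or $\infty$, and each value is attained with at most $K$ children.

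Third, we separate the two stability concepts. Suppose all families have one or two children, and siblings prefer attending a daycare together to any placement that sends only one of them there. Then ABH-stable matchings exist with high probability whenever $w=o(n)$ (Theorems 2 and 3). Yet if a constant share of the families submit a list of the form
$$(x,x)\succ(y,y)\succ(x,y)\succ(y,x),\tag{1}$$
stable matchings exist with high probability only when $\phi\to0$, and with vanishing probability when $\phi\to1$ (Corollary 2). Ranking siblings consecutively at each daycare removes this gap (Corollary 3).

## 2 Related Work

Deciding whether a market with couples has a stable matching is NP-complete [Ronn, 1990]. Klaus and Klijn [2005] guarantee existence through responsive preferences, and Csáji et al. [2023] identify further tractable classes. Those results restrict preferences and allow any application graph. Section 4 instead asks which lists are safe when the graph is a forest.

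Kojima et al. [2013] and Ashlagi et al. [2014] prove asymptotic existence with sublinearly many couples. The latter also show that linearly many couples can cause non-existence with constant probability. Our non-existence probabilities tend to one, in a model where siblings' choices are correlated. We borrow from Ashlagi et al. the idea of processing families in a topological order of an influence graph.

The closest work is Sun et al. [2025]. We take from it the Mallows market and the notions of domination and nesting. The counterexample in its Theorem 1 is, in our terminology, a trap with one split. Seat transfers also appear in Sun et al. [2023] and in the worst-case study of Aziz et al. [2026]. Delorme et al. [2021] compare stability definitions for couples computationally. We know of no earlier asymptotic separation between stability with and without transfers.

Mallows markets without siblings are studied by Hoffman et al. [2023], who also plant local configurations, and by Wang [2026]. Our tail estimate uses the standard encoding of a Mallows permutation by independent truncated geometric variables; see Bhatnagar and Peled [2015]. The exponents $1-1/\kappa$ arise for the same reason as the thresholds for trees in random graphs [Erdős and Rényi, 1960].

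## 3 Preliminaries

### 3.1 Model

A market has a set $F$ of families and a set $D$ of daycares. Family $f$ has a set $C_f$ of children. Daycare $d$ has a quota $Q_d\ge0$ and a strict priority ordering $\succ_d$ over all children, all of whom are acceptable.

A *tuple* $t$ sends each child of $f$ to a daycare or to the outside option $d_0\notin D$. We write $t[d]$ for the set of children sent to $d$, and say that $t$ *uses* $d$ if $t[d]\neq\emptyset$. The *list* of $f$ is a strict ranking of at least two tuples. It ends with the empty tuple $(d_0,\dots,d_0)$, which we omit when displaying lists. Let $D_f$ be the set of daycares used by listed tuples. We say that $f$ *names* these daycares.

A *matching* $\mu$ gives each family a listed tuple $\mu_f$ so that the set $\mu(d)$ of children sent to $d$ has size at most $Q_d$.

### 3.2 Two Stability Concepts

**Definition 1 (Stability).** Let $S\subseteq C_f$ be nonempty, and let $c$ be its lowest child under $\succ_d$. The set $S$ is *available* at $d$ if
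$$|S|+|\{x\in\mu(d)\setminus C_f: x\succ_d c\}|\le Q_d .$$
It is *ABH-available* if this holds with $\mu(d)\setminus S$ in place of $\mu(d)\setminus C_f$. The empty set is always both.

Family $f$ *blocks* $\mu$ with a tuple $t\succ_f\mu_f$ if $t[d]$ is available at every $d$. A matching that no family blocks is *stable*. *ABH-stability* is defined in the same way from ABH-availability.

These are the two concepts of Sun et al. [2025], with the choice functions written out. Stability implies ABH-stability.

**Example 1.** Twins $(c_1,c_2)$ submit list (1), and $Q_x=Q_y=1$. An only child $e$ names $x$, where $c_2\succ_x e\succ_x c_1$. If the twins are unmatched, they block with $(y,x)$. If they hold $(y,x)$, they transfer seats and block with $(x,y)$. If they hold $(x,y)$, then $e$ blocks. No matching is stable, although $(y,x)$ is ABH-stable.

### 3.3 Domains and Forest Markets

A *pattern* is a list up to renaming of the daycares. A *domain* $\mathcal T$ is a finite set of patterns that includes a one-child pattern. Let $K$ be the largest number of children, and $\ell$ the largest number of daycares, in a pattern of $\mathcal T$.

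The *application graph* joins each family to the daycares it names. A *forest market* is a market whose application graph has no cycle.

**Definition 2 (Obstruction Number).** Let $q\ge1$. Consider forest markets with patterns in $\mathcal T$, quotas in $\{0,\dots,q\}$ and arbitrary priorities. The *obstruction number* $\kappa=\kappa(\mathcal T,q)$ is the least $k$ such that one of these markets has $k+1$ families and no stable matching. If there is no such market, $\kappa=\infty$. The number $\kappa^{\mathrm{ABH}}$ is defined likewise.

A lone family can take its best feasible tuple, so $1\le\kappa\le\kappa^{\mathrm{ABH}}$.

## 4 Stability in Forest Markets

### 4.1 The Transfer Index

Fix a family $f$ and $q\ge1$. A *menu* at a daycare is one of the following.

- A *cap* $r\in\{0,\dots,q\}$ allows every subset of $C_f$ of size at most $r$.
- A *split* $A$, where $\emptyset\ne A\subsetneq C_f$, allows the empty set and the singletons $\{c\}$ with $c\in A$.

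A split describes one seat for which a rival outranks some of the siblings but not all. A *profile* $M$ specifies a menu at each $d\in D_f$. It allows a tuple $t$ if each $t[d]$ is allowed. Let $\mathrm{best}(M)$ be the best listed tuple that $M$ allows.

**Definition 3 (Trap and Transfer Index).** Obtain $M^*$ from $M$ by replacing every split that $\mathrm{best}(M)$ uses with cap $1$. The profile $M$ is a *trap* if $\mathrm{best}(M^*)\succ_f\mathrm{best}(M)$. The *transfer index* of the list is the least number of splits in a trap, or $\infty$ if there is no trap. Let $s(\mathcal T,q)$ be the smallest index of a pattern in $\mathcal T$.

List (1) has index $1$: take the split $\{c_2\}$ at $x$ and cap $1$ at $y$.

**Proposition 1.** *A finite transfer index is at most $|C_f|$. For every $k\ge2$ and every $q$, some list for $k$ children has index $k$.*

*Proof.* Choose a trap $M$ for which $t=\mathrm{best}(M)$ is as good as possible, and subject to this has the fewest splits. It suffices to show that $t$ uses every split. Suppose $t$ does not use the split $A$ at $y$.

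Replacing this split with cap $0$ keeps $t$ best, so the result is not a trap. Hence

$(\star)$ every tuple better than $t$ that $M^*$ allows uses $y$.

In particular, $\mathrm{best}(M^*)$ sends a child of $A$ to $y$.

Replacing the split with cap $1$ must change the best tuple, since otherwise we would have a trap with fewer splits. The new best tuple $u\succ_f t$ sends a child outside $A$ to $y$.

Let $N$ agree with $M^*$ except that it has the split $C_f\setminus A$ at $y$. It allows $u$, so $\mathrm{best}(N)\succ_f t$. By $(\star)$, $\mathrm{best}(N)$ uses $y$. Thus $\mathrm{best}(M^*)$ and $\mathrm{best}(N)$ send different children to $y$. Whichever of the profiles $M^*$ and $N$ has the worse best tuple is a trap, because cap $1$ at $y$ admits the other tuple. This contradicts the choice of $t$.

For the second claim, let $t=(x_1,\dots,x_k)$ with distinct daycares. Let $g_i$ send $c_{i+1}$ to $x_i$ and leave the other children out, with indices modulo $k$. Consider the list $g_1\succ\dots\succ g_k\succ t$.

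A profile with best tuple $g_i$ is not a trap, as the only other tuple using $x_i$ is worse. Neither is a profile whose best tuple is empty. If the best tuple is $t$, then each $x_i$ allows $\{c_i\}$ but not $\{c_{i+1}\}$, so all $k$ menus are splits. The splits $\{c_i\}$ at $x_i$ do form a trap. ∎

The lists just constructed are artificial. For two siblings who must both be placed, only the extreme values occur, and a transitivity condition decides between them.

**Proposition 2.** *Suppose $f$ has two children and every nonempty listed tuple places both. The index is $\infty$ if the following condition holds, and is $1$ otherwise:*

*whenever $(x,y)$ and $(y,z)$ are listed with $x\ne y\ne z$, we have $x\ne z$, and $(x,z)$ is listed above at least one of them.*

*Proof.* In a trap $M$, the tuples $t=\mathrm{best}(M)$ and $t'=\mathrm{best}(M^*)$ send different children to some split $y$. So they are $(x,y)$ and $(y,z)$ in some order, with $x\neq y\neq z$. If $x\ne z$, then $t$ does not use the other daycare of $t'$, whose menu is therefore the same in $M$ and $M^*$. Hence $M$ allows $(x,z)$, which cannot be listed above $t$. The condition fails.

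Conversely, take a violating pair, with $x=z$ if possible. If $x\ne z$ and $(z,x)$ is listed, rename the daycares cyclically so that $(x,y)$ and $(y,z)$ are the best two of these three tuples. In every case, our two tuples are now the best listed tuples that use two distinct daycares of $\{x,y,z\}$. Let $t$ be the worse one. Put the split $t[y]$ at $y$, cap $1$ at $x$ and $z$, and cap $0$ elsewhere. This is a trap with one split. ∎

### 4.2 From One Family to a Forest

**Theorem 1.** *For every domain, $\kappa(\mathcal T,q)\le s(\mathcal T,q)$. Equality holds if $K\le2$ or $q=1$.*

Call a two-child list *together-first* if, whenever a listed tuple sends exactly one child to a daycare $d$, the tuple $(d,d)$ is listed above it. List (1) is together-first.

**Theorem 2.** *We have $\kappa^{\mathrm{ABH}}(\mathcal T,q)=\infty$ if $q=1$, or if $K\le2$ and every two-child pattern of $\mathcal T$ is together-first.*

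To prove these theorems, we model the rest of the market as an opponent who gradually fills seats.

**Definition 4 (Admission Game).** Let $d\in D_f$, and number the children of $f$ so that $c_1\succ_d\dots\succ_d c_k$. The game $\mathcal G(f,d)$ starts with $a_0=0$ and $S_0=\emptyset$. Round $i=1,\dots,k$ has two moves.

1. The opponent announces an integer $a_i$ with $a_{i-1}\le a_i\le Q_d-|S_{i-1}|$. If no other family names $d$, it must announce $0$.
2. The family chooses $S_i$ with $S_{i-1}\subseteq S_i\subseteq\{c_1,\dots,c_i\}$ and $|S_i|\le Q_d-a_i$.

At the end, $f$ *holds* $S_k$. A set $S$ with lowest child $c_i$ is *open* if $|S|+a_i\le Q_d$. It is *ABH-open* if
$$|S|+a_i+|(S_k\setminus S)\cap\{c_1,\dots,c_i\}|\le Q_d.$$
The empty set is both.

Given one play at each $d\in D_f$, the family is *content* if its holdings form a listed tuple and no better tuple is open at every daycare. The family is *robust* if, for every choice of one opponent strategy at each $d\in D_f$, it can choose plays against these strategies that make it content. The ABH versions use ABH-open sets.

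**Lemma 1.** *A forest market in which every family is robust has a stable matching. The same holds for the ABH versions.*

*Proof.* A *scan* at $d$ passes through the children of all families naming $d$, in priority order. On reaching the $i$-th child of $f$, it announces as $a_i$ the number of seats then held by other families, and lets $f$ choose $S_i$. Each family experiences a legal play of its game, and the quota is respected.

The children counted in $a_i$ outrank $c_i$ and keep their seats. So available sets are open, and ABH-available sets are ABH-open. It therefore suffices to carry out one scan at each daycare so that all families are content.

Root each component of the forest at a daycare. We prove the following claim from the leaves upward.

*If $d$ is the parent of $f$, then $f$ has a strategy in $\mathcal G(f,d)$ such that, after any play consistent with it, the scans below $f$ can be carried out so that $f$ and all families below it are content.*

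Let $e\in D_f\setminus\{d\}$. Every other family naming $e$ lies directly below $e$ and has such a strategy by induction. If they all follow these strategies in the scan at $e$, the announcements seen by $f$ are determined by the earlier moves of $f$. This defines an opponent strategy in $\mathcal G(f,e)$.

Call a play of $\mathcal G(f,d)$ *good* if $f$ can supplement it with plays against these fixed opponents so as to be content. By robustness, every opponent strategy in $\mathcal G(f,d)$ admits a good play. In a finite win-or-lose game of perfect information, one of the two players has a winning strategy [Zermelo, 1913]. Hence $f$ can force a good play. The induction hypothesis takes care of the families below $f$, and the claim follows.

Finally, let all families follow their strategies in the scans at the roots. ∎

The next lemma summarizes an opponent by a menu. There is one complication. By taking a seat early, a family may keep out a rival pair and so leave room for its second child. We call a daycare where this happens *elastic*.

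**Lemma 2.** *Suppose $Q_d\le q$, and either $|C_f|\le2$ or $Q_d\le1$. Fix an opponent strategy in $\mathcal G(f,d)$. We can choose a menu, decide whether $d$ is elastic, and choose for each allowed set $S$ a* standard play *in which $f$ holds $S$, with the following properties.*

*(a) If the menu is a cap or $S=\emptyset$, every open set is allowed.*

*(b) If the menu is a split, $S\neq\emptyset$ and $d$ is not elastic, then every open set has size at most one and every ABH-open set is allowed.*

*(c) If $d$ is elastic, then $Q_d\ge2$, the menu is a split, $|C_f|=2$, and some play gives $f$ both children.*

*(d) The menu is a split only if another family names $d$.*

*Proof.* **Case (i): $Q_d\le1$ or $|C_f|=1$.** Consider the play in which $f$ never takes a seat; this is the standard play for $\emptyset$. Let $A$ be the set of children $c_i$ with $a_i<Q_d$ in this play. It is an initial segment of $c_1,\dots,c_k$.

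Take cap $0$ if $A=\emptyset$, cap $1$ if $A=C_f$, and the split $A$ otherwise. The standard play for $\{c_i\}$ takes $c_i$ in round $i$ and nothing else. Open sets have size at most one. If $f$ holds $c_i$, no $\{c_j\}$ with $j>i$ is ABH-open. We declare $d$ not elastic, and all four properties follow.

**Case (ii): $Q_d\ge2$ and $|C_f|=2$.** Let $a_2^0$ be the opponent's reply to $S_1=\emptyset$.

- If $a_1=Q_d$, take cap $0$. No nonempty set is open.
- If $a_2^0<Q_d$, take cap $Q_d-a_2^0$. The standard play passes in round 1 and takes $S$ in round 2. Every open set is allowed.
- Otherwise $a_1<Q_d=a_2^0$, so another family names $d$. Take the split $\{c_1\}$. If $f$ passes twice, the only nonempty open set is $\{c_1\}$. The standard play for $\{c_1\}$ takes $c_1$ in round 1 and nothing else; let $a_2^1$ be the reply. If $a_2^1=Q_d-1$, then $C_f$ is not open and $\{c_2\}$ is not ABH-open. If $a_2^1\le Q_d-2$, then $f$ could add $c_2$, and we declare $d$ elastic.

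In all other situations $d$ is not elastic. ∎

*Proof of Theorem 1.* Write $s=s(\mathcal T,q)$.

**Upper bound.** Let $M$ be a trap with $s$ splits for a family $f$. Give each daycare with cap $r$ the quota $r$. Give each daycare with a split $A$ the quota $1$, and add an only child who names it first and is ranked below $A$ and above $C_f\setminus A$. The other daycares on that child's list are new and have quota $0$. This is a forest market with $s+1$ families.

In a stable matching, $M$ allows $\mu_f$, since otherwise an only child blocks. Every tuple allowed by $M$ is available, so $\mu_f=\mathrm{best}(M)$. At a split used by this tuple, $f$ holds the only seat, so every singleton is available. Thus $f$ blocks with $\mathrm{best}(M^*)$, a contradiction.

**Lower bound.** Let $K\le2$ or $q=1$, and take a forest market with at most $s$ families. By Lemma 1, it suffices to show that each family $f$ is robust.

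Fix opponent strategies, and let $M$ be the profile from Lemma 2. Two families in a forest share at most one daycare. By (d), $M$ has fewer than $s$ splits, so it is not a trap. Use the standard plays for $t=\mathrm{best}(M)$.

An open tuple is either allowed by $M^*$, and hence no better than $t$, or it is $(d,d)$ for an elastic $d$ that $t$ uses. So $f$ is content unless $(d,d)\succ_f t$ for some such $d$.

In that case, let $f$ take both seats at $d$ and use the standard play for $\emptyset$ elsewhere. Any other open tuple sends at most one child to $d$ and is allowed by $M$ at every other daycare. It is therefore allowed by $M^*$ and no better than $t$. Again $f$ is content. ∎

*Proof of Theorem 2.* Take any forest market, a family $f$, and opponent strategies. Use the standard plays for $t=\mathrm{best}(M)$ as above. If $t$ uses no elastic daycare, every ABH-open tuple is allowed by $M$, and $f$ is content in the ABH sense. This covers $q=1$ and one-child families.

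Otherwise $t$ sends exactly one child to an elastic daycare $d$, and $(d,d)\succ_f t$ because the list is together-first. Let $f$ take both seats at $d$ and use the standard play for $\emptyset$ elsewhere. Any other ABH-open tuple either sends exactly one child to $d$ or is allowed by $M$. In both cases it is worse than $(d,d)$. Lemma 1 completes the proof. ∎

**Remark 1.** Suppose each daycare on a list is named for only one child. Then the family is robust, for any family size and quotas. At each daycare it waits for that child's round, when the child can be seated exactly if its singleton is open. So it can take its best open tuple. Domains of such lists have $\kappa=\infty$.

**Example 2 (Equality Can Fail for $K=3$ and $q\geq2$).** The list $(d_0,x,x)\succ(x,d_0,d_0)$ has index $\infty$. Let two families $(c_1,c_2,c_3)$ and $(c_1',c_2',c_3')$ submit it, with $Q_x=2$ and priority order $c_1,c_2',c_3',c_2,c_3,c_1'$. If neither pair is seated, the first family blocks with $\{c_2,c_3\}$. That pair is blocked by $\{c_2',c_3'\}$, which in turn is blocked by $\{c_1\}$. Hence $\kappa=1$.

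## 5 Random Daycare Market

Fix a domain $\mathcal T$ and constants $q\ge1$ and $\sigma\ge1$. The market has $n$ families and $m$ daycares, with $n/\sigma\le m\le\sigma n$. Every quota equals $q$. Each family has a size that occurs in $\mathcal T$, and each such size is shared by at least $n/\sigma$ families.

### 5.1 Preferences of Families

Families draw their lists independently, and only patterns of $\mathcal T$ occur. For a family of the right size, each list $L$ that has a pattern in $\mathcal T$ and names $r$ daycares satisfies
$$\sigma^{-1}m^{-r}\le\Pr[L]\le\sigma m^{-r}.\tag{2}$$
For instance, a family may draw a pattern from a fixed distribution with full support and fill it with distinct random daycares. The patterns carry any correlation between siblings' choices.

A pattern with $r$ daycares gives at most $r^jm^{r-j}$ lists that name $j$ prescribed daycares. With $\Lambda=\sigma\ell|\mathcal T|$, it follows that
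$$\Pr[d_1,\dots,d_j\in D_f]\le(\Lambda/m)^j\quad\text{for distinct }d_1,\dots,d_j.\tag{3}$$

### 5.2 Priorities of Daycares

The *reference ordering* arranges the families uniformly at random, independently of the lists, and keeps siblings consecutive. Given this ordering, each daycare independently draws its priorities from the Mallows distribution with dispersion $\phi\in(0,1]$ [Mallows, 1957]. That is, an ordering with $i$ inversions relative to the reference has probability proportional to $\phi^i$. The dispersion may depend on $n$. Recall that $w=\min\{n,\phi/(1-\phi)\}$.

### 5.3 Main Theorem

Let $P_n$ be the probability that a stable matching exists. Put
$$\lambda=n\,(w/n)^{\kappa}\ \text{ if }\kappa<\infty,\qquad \lambda=0\ \text{ if }\kappa=\infty .$$

**Theorem 3.** *For every $\phi_0>0$ there is $\beta>0$, depending only on $\mathcal T,q,\sigma,\phi_0$, such that the following hold for all large $n$.*

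*(i) If $w\le\beta n$, then $P_n\ge\exp\bigl(-(\lambda+w/n)/\beta\bigr)$.*

*(ii) If $\phi\ge\phi_0$, then $P_n\le\exp(-\beta\lambda)$.*

*The same statements hold for ABH-stability with $\kappa^{\mathrm{ABH}}$ in place of $\kappa$.*

Combining this with Section 4 gives two corollaries.

**Corollary 1 (Thresholds).** *If $\kappa<\infty$, then $P_n\to1$ when $w/n^{1-1/\kappa}\to0$, and $P_n\to0$ when $w/n^{1-1/\kappa}\to\infty$. If $\kappa=\infty$, then $P_n\to1$ when $w=o(n)$. When $K\le2$ or $q=1$, we have $\kappa=s(\mathcal T,q)\in\{1,\dots,K,\infty\}$. For $K=2$, and for $q=1$ with any $K\ge2$, each of these values is attained by a domain whose families have at most $K$ children.*

**Corollary 2 (Cost of Seat Transfers).** *Suppose $\mathcal T$ contains pattern (1), and either $q=1$, or $K=2$ and all two-child patterns are together-first. If $\phi\ge\phi_0$ and $w\le\beta n$, then a stable matching exists with probability $e^{-\Theta(w)}$, and an ABH-stable matching exists with probability $1-O(w/n)$.*

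At $\phi=1-n^{-1/2}$, for example, the two probabilities are $e^{-\Theta(\sqrt n)}$ and $1-O(n^{-1/2})$.

The proof of part (i) rests on the following structure. The first two notions are due to Sun et al. [2025].

**Definition 5 (Domination and Nesting).** Family $f$ *dominates* $g\ne f$ at $d$ if some child of $f$ outranks some child of $g$ under $\succ_d$. The *domination graph* has an arc $f\to g$ of color $d$ whenever this holds and both families name $d$. The families *nest* at $d$ if both arcs of color $d$ between them are present.

**Definition 6 (Tidy Cycle and Cluster).** A directed cycle through distinct families is *mixed* if it has at least two colors. It is *tidy* if it is mixed and the arcs of each color are cyclically consecutive. For $\kappa<\infty$, a *cluster* is a tree on $\kappa+1$ families in which every edge carries a color at which its endpoints nest. For $\kappa=\infty$ there are no clusters.

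**Lemma 3.** *A market with patterns in $\mathcal T$, quotas at most $q$, no tidy cycle and no cluster has a stable matching.*

**Lemma 4.** *There is a constant $\beta>0$ such that, for large $n$ and $w\le\beta n$, a tidy cycle exists with probability $O(w/n)$. Moreover, with probability at least $\exp(-O(\lambda+w/n))$ there is neither a tidy cycle nor a cluster.*

These lemmas imply Theorem 3(i). They also suggest a remedy.

**Corollary 3 (Consecutive Siblings).** *Suppose each daycare, after drawing its ordering, moves the children of every family up to sit directly behind that family's highest child. Then, for every domain, a stable matching exists with probability $1-O(w/n)$.*

*Proof.* The change creates no new arc and leaves no nesting pair. Apply Lemma 3 and the first claim of Lemma 4. The statement is trivial for $w>\beta n$. ∎

**Remark 2.** The proof of Theorem 3(i) uses only $m\ge n/\sigma$, the upper bound in (2), and the fact that siblings are consecutive in the reference ordering. With $1$ in place of $\kappa$, it is valid for arbitrary quotas. The market of Sun et al. [2025] meets these requirements, apart from an event of vanishing probability on which some siblings are separated. Their hypothesis $\phi=O(\log n/n)$ can therefore be weakened to $\phi=o(1)$. By Corollary 2, no weaker hypothesis works for every domain.

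## 6 Formal Proof of Theorem 3

Every argument in this section applies to both stability concepts, each with its own obstruction number.

### 6.1 Proof of Lemma 3

**Step 1: There is no mixed cycle.** Suppose a shortest mixed cycle is not tidy. Then it has arcs $f\to g$ and $f'\to g'$ of one color $d$ such that each of the two remaining paths contains an arc of another color. By symmetry, assume that the highest child of $f$ outranks the highest child of $f'$ at $d$. Then $f\to g'$ is an arc of color $d$. Together with the path from $g'$ to $f$, it forms a shorter mixed cycle, a contradiction.

Now let $X$ be a strongly connected component of the domination graph.

**Step 2: The families of $X$ form a forest market.** Suppose their application graph has a cycle $f_1,d_1,\dots,f_k,d_k$. For each $i$, there is an arc of color $d_i$ between $f_i$ and $f_{i+1}$, in at least one direction. Choose one, and give it weight $+1$ or $-1$ according to its direction. This defines a signed circulation $z$.

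Each negative arc lies on a directed cycle. Adding these cycles to $z$ gives a nonnegative circulation, which is a sum of directed cycles. So $z$ is an integer combination of directed cycles, all monochromatic by Step 1. The part of $z$ of color $d_1$ must then be a circulation. But it consists of a single arc between distinct families, a contradiction.

**Step 3: $|X|\le\kappa$.** Consider a directed cycle of color $d$. Each of its families spans an interval of $\succ_d$, and two of them nest exactly when their intervals meet. If these nesting pairs did not connect the families of the cycle, the families would fall into two groups, one entirely above the other. No arc of color $d$ leads from the lower group to the upper one, which is impossible on a cycle.

Every arc inside $X$ lies on a monochromatic cycle, so nesting pairs connect $X$. If $|X|>\kappa$, then $X$ contains a cluster.

**Step 4: Assembling the matching.** Order the components so that arcs between them point forward. If families from two components name the same daycare, all children of the earlier family outrank all children of the later one there.

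Process the components in this order, giving each the seats left by its predecessors. By Steps 2 and 3 and Definition 2, each of these residual markets has a stable matching. In the availability test for a family, all children seated by earlier components are counted, and none seated by later components are. So availability in the combined matching agrees with availability in the residual markets, and the combined matching is stable. ∎

### 6.2 Two Estimates for the Mallows Model

Identify children with their positions $1,2,\dots$ in the reference ordering, where $1$ is highest. Let $\succ$ be a Mallows ordering.

**Lemma 5.** *Let $\phi<1$. Let $x_1,\dots,x_k$ be distinct, let $y_1,\dots,y_k$ be distinct, and let $x_i>y_i$ for all $i$. Then*
$$\Pr[x_i\succ y_i\text{ for all }i]\le\prod_i2\phi^{(x_i-y_i+3)/4}.$$

*Proof.* Put $U_x=|\{y<x:x\succ y\}|$ and $V_y=|\{x>y:x\succ y\}|$. Orderings correspond bijectively to vectors $(U_x)$ with $0\le U_x<x$, and $\sum_xU_x$ is the number of inversions. So the $U_x$ are independent truncated geometric variables. Each is stochastically dominated by a variable $G$ with $\Pr[G=u]=(1-\phi)\phi^u$ for $u\geq0$. By symmetry, the same holds for the $V_y$.

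Suppose $x>y$ and $x\succ y$. Then $U_x,V_y\ge1$, and each $z$ with $y<z<x$ satisfies $x\succ z$ or $z\succ y$. Hence $(U_x-1)+(V_y-1)\ge x-y-1$. Define $g(0)=0$ and $g(u)=\phi^{-(u-1)/4}$ for $u\ge1$. Then
$$\mathbf 1[x\succ y]\le\phi^{(x-y-1)/4}\,g(U_x)\,g(V_y).$$
The function $g$ is nondecreasing, and $\mathbb E[g(G)^2]=\phi(1+\sqrt\phi)\le2\phi$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Bigl[\prod_ig(U_{x_i})\prod_ig(V_{y_i})\Bigr]\le(2\phi)^{k/2}(2\phi)^{k/2}.$$
Multiplying the indicator bounds and taking expectations proves the lemma. ∎

**Lemma 6.** *Let $X$ be a set of children within $\Delta$ consecutive reference positions, and let $Y$ be a set of children preceding all of $X$. Fix any ordering of $X$. With probability at least $\phi^{|X|\Delta}/(|X|+|Y|)!$, the ordering $\succ$ ranks all of $Y$ above all of $X$ and ranks $X$ as prescribed.*

*Proof.* Given any ordering, first sort $X\cup Y$ into reference order within the places it occupies. This adds no inversions, because exchanging an inverted pair lowers their number. Then permute $X$ within its places into the prescribed order.

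For a child outside the $\Delta$ positions, the number of inversions with $X$ depends only on the set of places of $X$. So the second step adds at most $|X|\Delta$ inversions. The resulting map sends every ordering into the desired event, is at most $(|X|+|Y|)!$-to-one, and multiplies probabilities by at least $\phi^{|X|\Delta}$. ∎

### 6.3 Proof of Lemma 4

Condition on the reference ordering, and number the families $1,\dots,n$ accordingly. The lists of the families and the orderings of the daycares are now independent variables. Since $w<n$, we have $\phi<1$. Put $v=1/(1-\phi)=1+w$, so that $\phi v=w$. For every integer $b\ge1$,
$$\sum_{t\in\mathbb Z\setminus\{0\}}\phi^{(|t|-1)/b}=\frac{2}{1-\phi^{1/b}}\le2bv.\tag{4}$$

Let $\psi(t)=2K^2\phi^{(t+3)/4}$ for $t\ge1$, and $\psi(t)=1$ for $t<0$. If $f>g$, each child of $f$ is at least $f-g$ positions behind each child of $g$. Consider pairs $f_i\ne g_i$ in which the $f_i$ are distinct and the $g_i$ are distinct. Lemma 5 and a union bound over children give, for a fixed daycare $d$,
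$$\Pr[f_i\text{ dominates }g_i\text{ at }d\text{ for all }i]\le\prod_i\psi(f_i-g_i).\tag{5}$$

For each possible tidy cycle or cluster, with its families and colors specified, let $A$ be the event that it is present. This event depends only on the lists of its families and the orderings of its colors. Let $|A|$ be the number of these variables, and put $x_A=e^{|A|}\Pr[A]$.

**Tidy cycles.** Fix distinct families $f_1,\dots,f_k$ in cyclic order, with $k\geq 2$. A tidy coloring is specified by the set of $r$ families at which the color changes, and by $r$ colors. Those $r$ families must name two prescribed daycares, and the others must name one. By (3), the probability that the lists comply, summed over all colorings, is at most
$$\sum_r\binom krm^r(\Lambda/m)^{k+r}\le(2\Lambda^2/m)^k.$$

Let $t_i=f_i-f_{i+1}$, with indices modulo $k$. These integers are nonzero and sum to zero. The positive ones therefore sum to
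$$T=\tfrac12\sum_{i\le k}|t_i|\ge1+\tfrac12\sum_{i<k}(|t_i|-1).$$
Applying (5) to each color, the priorities comply with probability at most
$$\prod_i\psi(t_i)\le(2K^2)^k\phi^{(T+3)/4}\le(2K^2)^k\,\phi\prod_{i<k}\phi^{(|t_i|-1)/8}.$$

Now sum over $f_1$ and $t_1,\dots,t_{k-1}$ using (4), and note that $|A|\le2k$. With $B=4e^2K^2\Lambda^2\sigma$, we obtain
$$\sum_{\text{tidy cycles}}x_A\le\sum_{k\ge2}(B/n)^k\,n\phi\,(16v)^{k-1}\le32B^2\,w/n,\tag{6}$$
provided $16Bv/n\le1/2$. This holds for small $\beta$ and large $n$, and proves the first claim.

**Clusters.** Let $\kappa<\infty$. Fix the shape of the tree and the partition of its edges into $r$ color classes; there are $O(1)$ choices. Join each family to the colors of its edges. This bipartite graph is connected and has $\kappa+1+r$ vertices, so it has at least $\kappa+r$ edges. By (3), the lists comply with probability $O(m^{-\kappa-r})$.

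Let $t_1,\dots,t_\kappa$ be the differences of family numbers along the tree edges. By (5), the priorities comply with probability at most
$$\min_i\psi(|t_i|)\le\prod_i\psi(|t_i|)^{1/\kappa}=2K^2\phi\prod_i\phi^{(|t_i|-1)/(4\kappa)}.$$
By (4), the sum of this bound over all $t_i$ is $O(\phi v^\kappa)$.

For clusters containing a given family, there are at most $m^r$ choices of colors. For clusters containing a given color, there are at most $n$ choices of root and $O(m^{r-1})$ choices of colors. In either case,
$$\sum x_A=O\bigl(\phi\,(v/n)^\kappa\bigr).\tag{7}$$
Summing over families gives
$$\sum_{\text{clusters}}x_A=O\bigl(w(1+w)^{\kappa-1}/n^{\kappa-1}\bigr)=O(\lambda+w/n).\tag{8}$$

**Avoiding all events.** We use the Lovász local lemma [Alon and Spencer, 2016, Lemma 5.1.1] in the following form. Write $A'\sim A$ if the two events are distinct and share a variable. If $0\le x_A<1$ and $\Pr[A]\le x_A\prod_{A'\sim A}(1-x_{A'})$ for all $A$, then no event occurs with probability at least $\prod_A(1-x_A)$.

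By (6) and (7), for small $\beta$ and large $n$, the values $x_A$ of the events involving any one variable sum to at most $1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we get $\prod_{A'\sim A}(1-x_{A'})\ge e^{-|A|}$. This is the hypothesis of the local lemma. Hence no event occurs with probability at least $\exp(-2\sum_Ax_A)$, and (6) and (8) finish the proof. ∎

### 6.4 Proof of Theorem 3(ii)

Assume $\kappa<\infty$ and put $h=\kappa+1$. Let $H$ be a forest market as in Definition 2 with $h$ families and no stable matching. Delete the daycares that nobody names. By minimality, its application graph is a tree.

For each daycare $d$ of $H$, add $q-Q_d$ one-child families with a pattern from $\mathcal T$. We call them *fillers*. Each names $d$ first, and its other daycares are new and named by nobody else. The result $H^+$ is a tree with $a$ families, $b$ daycares and $a+b-1$ edges. We refer to the families and daycares of $H$ as its *core*.

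We expose the lists, the reference ordering and the priorities in turn.

**Step 1: Lists.** A *copy* is a connected component of the random application graph that is isomorphic to $H^+$, lists included. Let $Z$ be the number of copies.

There are $\Omega(n^am^b)$ ways to choose families of the right sizes and daycares. By (2), the chosen families draw the required lists with probability at least $\sigma^{-a}m^{-(a+b-1)}$. By (3), all other families avoid the chosen daycares with probability at least $(1-b\Lambda/m)^n=\Omega(1)$. Each copy is counted $O(1)$ times, so $\mathbb E[Z]=\Omega(n)$.

Changing one list affects only the components that contain that family or a daycare on its old or new list. So it changes $Z$ by at most $2\ell+1$. The bounded differences inequality [McDiarmid, 1989] gives
$$\Pr\bigl[Z<\mathbb E[Z]/2\bigr]\le\exp\Bigl(-\frac{\mathbb E[Z]^2}{2n(2\ell+1)^2}\Bigr)=e^{-\Omega(n)}.$$
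Outside this event, fix $z=\lfloor\gamma n\rfloor$ copies, where $\gamma>0$ is a small constant with $a\gamma\le1/8$.

**Step 2: Reference ordering.** Divide the second half of the $n$ family positions into
$$J=\left\lceil \frac{n}{16h(1+w)}\right\rceil$$
intervals of nearly equal length. For large $n$, we have $J\le n/(8h)$ and $J\le2n/w$, and each interval has length at most $17h(1+w)$. Call a copy *well placed* if its core families lie in one interval and its fillers lie in the first half.

Reveal the positions of the families copy by copy. At most $n/8$ positions are ever taken, so each half always has at least $n/4$ free positions. Suppose interval $j$ has $n_j$ free positions. By convexity, the next core lands in a single interval with probability at least
$$n^{-h}\sum_j\max\{n_j-h,0\}^h\ge n^{-h}J\Bigl(\frac n{8J}\Bigr)^h=8^{-h}J^{-\kappa}.$$
Each filler then lands in the first half with probability at least $1/4$. So, whatever happened before, each copy is well placed with probability at least
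$$p=8^{-a}\bigl(w/(2n)\bigr)^\kappa.$$

**Step 3: Priorities.** Call a well-placed copy *bad* if each of its core daycares ranks the copy's fillers above its core children, and ranks the core children as in $H$. Apply Lemma 6 with $|X|\le hK$ and $\Delta=17hK(1+w)$. Since $1+w\le1/(1-\phi)$ and $\ln\phi\ge-(1-\phi)/\phi$, we have $\phi^{1+w}\ge e^{-1/\phi_0}$; this also holds for $\phi=1$.

So a well-placed copy is bad with probability at least a constant $p'>0$. Distinct copies have no daycare in common, so these events are conditionally independent.

A bad copy rules out a stable matching. In such a matching, every filler would receive its first choice, where at most $q-1$ applicants outrank it. The core would then face exactly the quotas and priorities of $H$, and we would obtain a stable matching of $H$.

**Step 4: Conclusion.** Combining the three steps, for a small constant $\beta>0$ we have
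$$P_n\le e^{-\Omega(n)}+(1-pp')^z\le e^{-2\beta n}+e^{-2\beta\lambda}.$$
Finally, $\phi_0^\kappa n^{1-\kappa}\le\lambda\le n$. For large $n$, this gives
$$e^{-\beta\lambda}-e^{-2\beta\lambda}\ge e^{-\beta n}(1-e^{-\beta\lambda})\ge e^{-2\beta n}.$$
Hence $P_n\le e^{-\beta\lambda}$, which completes the proof of Theorem 3. ∎

## 7 Conclusion

In large markets with short lists and fixed quotas, the amount of priority noise that stability can withstand depends on how siblings' lists overlap. Seat transfers can lower it from any sublinear amount to a constant. Keeping siblings consecutive at every daycare restores the larger tolerance.

Two questions remain open. For families of three or more children with quotas above one, Theorem 3 applies, but we have no formula for $\kappa$, and Example 2 shows that the transfer index does not provide one. For domains with $\kappa=\infty$, we have not determined the probability of existence when $w$ is of order $n$.
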